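# SELECTION ERROR IN MULTI-OBJECTIVE SIMULATION OPTIMIZATION: EXACT WORST-CASE BUDGETS UNDER INDEPENDENT SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simple algorithm for multi-objective simulation optimization simulates $m$ points equally often and returns those whose sample means are nondominated. We ask whether this is the right set to return. Our criterion is the selection error of Ondes and Hunter under the infinity norm, in the worst case over all objective values at the $m$ points. Errors are $\sigma$-sub-Gaussian and independent across points and replications. For a fixed confidence level, a fixed number of objectives, and a tolerance $\tau\le\sigma$, we find the exact limit of the required budget divided by $\sigma^2\tau^{-2}m\ln m$ as $m\to\infty$. With two objectives, the simple algorithm has constant $4$, and no sequential algorithm does better. With three or more, (i) the simple algorithm has constant $8$, (ii) the best rule that uses the same equal allocation has constant $5.2461\ldots$, and (iii) the best sequential algorithm has constant $4$. For normal errors that are also independent across at most $m$ objectives, we give an explicit rule with a finite-time bound whose leading constant is the one in (ii).

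## 1 Introduction

Ondes and Hunter [2025] analyze a simple algorithm for global multi-objective simulation optimization (MOSO) with $d$ objectives. It selects $m$ feasible points, obtains $n$ replications at each, and returns the points whose sample means are nondominated. They bound its optimality gap by a discretization error plus a *selection error*, which penalizes both false exclusion and false inclusion. For normal errors with variance $\sigma^2$, their Lemma 5 shows that

$$n\ge 8\sigma^2\tau^{-2}\ln(2md/\alpha)\tag{1}$$

keeps the selection error under the infinity norm at most $\tau$ with probability at least $1-\alpha$. They propose this algorithm as the baseline that other MOSO algorithms should beat.

Their analysis tunes $m$ and $n$ and takes the last step as given. We call that step, returning the estimated efficient set, the *natural rule*. With one objective there is little reason to question it. For normal errors with a common variance, the natural rule is the best impartial way to select one point [Bahadur and Goodman, 1952]. Its sample size [Bechhofer, 1954] is asymptotic to $2\sigma^2\tau^{-2}\ln m$, a result of Robbins and Siegmund; see Jacobovic and Zuk [2017]. With several objectives, a rule must trade one kind of error against the other. Is the natural rule still best, and if not, how much does it waste?

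We answer these questions for sub-Gaussian errors that are independent across points, in the worst case over all objective values at the $m$ points. Fix $d$ and $\alpha$, let $\tau\le\sigma$, and let $m\to\infty$. Theorem 1 shows that the smallest sufficient budget is $(\kappa+o(1))\sigma^2\tau^{-2}m\ln m$, with $\kappa$ as in Table 1, where

$$\kappa^*:=\frac12\max_{0\le s\le1/2}\Big(\sqrt s+\sqrt{1-s}+\sqrt{4-2s}\Big)^2\approx5.2461 .$$

*Table 1: The constant $\kappa$. The column $d=1$ is classical.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| equal allocation, natural rule | 2 | 4 | 8 |
| equal allocation, best rule | 2 | 4 | $\kappa^*$ |
| best sequential algorithm | 0 | 4 | 4 |

The table has three consequences. First, the simple algorithm is asymptotically minimax among all algorithms if and only if $d=2$. Second, for $d\ge3$, the constant in (1) is exact for the natural rule, although Ondes and Hunter [2025] find their bounds conservative in experiments. Third, for $d\ge3$, about 34% of that budget can be saved by changing only the returned set. The better rule discards a point only if it is dominated by a margin, and the margin grows with the number of competing comparisons. Theorem 2 gives a finite-time version for independent normal errors and $2\le d\le m$.

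The closest work concerns Pareto set identification in bandits. Auer et al. [2016] and Kone et al. [2023] give gap-dependent bounds. Ararat and Tekin [2023] use a two-part success condition much like the selection error, and show that equal allocation is nearly optimal in the worst case. These bounds leave constants or logarithms undetermined. Crépon et al. [2024] and Xue et al. [2026] obtain exact constants in a different limit, with the instance fixed and $\alpha\to0$. Zhao and Eckman [2026] design one-stage rules that retain all efficient points. For one objective, sequential sampling removes the factor $\ln m$ [Even-Dar et al., 2006], and Hassidim et al. [2020] study the resulting constant. To our knowledge, the entries of Table 1 for $d\ge2$ are new, apart from the upper bound $8$.

We borrow four ideas: grid boxes in the objective space [Papadimitriou and Yannakakis, 2000], dyadic decomposition of dominance relations [Bentley, 1980], measuring rare errors in powers of $m$ [Donoho and Jin, 2004], and forcing a logarithm by many simultaneous decisions, as in subset selection [Kalyanakrishnan et al., 2012].

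Section 2 states the problem, Section 3 rewrites the selection error, and Section 4 gives the assumptions. Section 5 proves the upper bounds. Section 6 proves the lower bounds and Theorem 1. Section 7 contains the finite-time result, and Section 8 concludes.

## 2 Problem context

We minimize $f\colon\mathcal X\to\mathbb R^d$ over a given set $\mathcal X_m\subseteq\mathcal X$ of $m$ points. A replication at $x$ returns $f(x)$ plus a random error. An algorithm returns a nonempty set $\mathcal S\subseteq\mathcal X_m$. Let $\mathcal P_m$ be the Pareto set of $f(\mathcal X_m)$. The false exclusion and false inclusion errors of Ondes and Hunter [2025, Theorem 1] are

$$G^{\rm FE}:=\mathbb D\big(\mathcal P_m^\uparrow,f(\mathcal S)^\uparrow\big),\qquad G^{\rm FI}:=\mathbb D\big(\mathcal P_m^\uparrow,\operatorname{cl}(f(\mathcal S)^{\downarrow c})\cap\mathcal P_m^\uparrow\big).$$

They write the second with the maximal points of $f(\mathcal S)$, which have the same lower image. The selection error is $H:=\max\{G^{\rm FE},G^{\rm FI}\}$. It equals their optimality gap when $\mathcal X=\mathcal X_m$.

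We compare three nested classes of algorithms.

1. *Natural:* obtain $n$ replications at every point and return the points with nondominated sample means.
2. *One-stage:* obtain $n$ replications at every point and return any function of the data.
3. *Sequential:* choose the location of each replication, and the returned set, from the data so far.

The last two classes may randomize and may use $\sigma$, $\tau$ and $\alpha$. Let $b^{\rm nat}\ge b^{\rm one}\ge b^{\rm seq}$ be the smallest budgets for which some algorithm in the class ensures $\mathrm P\{H>\tau\}\le\alpha$ for every $f$ and all errors satisfying Assumption 1 below. A budget bounds the total number of replications on every run.

Any values on $\mathcal X_m$ extend to a Lipschitz function. Thus the worst case is over Lipschitz problems with no fixed Lipschitz constant, just as (1) involves no such constant.

### 2.1 Notation and terminology

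We write $u\leqq v$ for componentwise inequality, and $1_d$ is the vector of ones. For $\mathcal A\subseteq\mathbb R^d$, the upper and lower images are $\mathcal A^\uparrow=\mathcal A+[0,\infty)^d$ and $\mathcal A^\downarrow=\mathcal A-[0,\infty)^d$, and $\mathcal A^c$ is the complement. Further, $\mathbb D(\mathcal A,\mathcal B)=\sup_{u\in\mathcal A}\inf_{v\in\mathcal B}\|u-v\|_\infty$. The mean of $n$ replications at $x$ is $\bar F(x)$, and its error is $e(x)=\bar F(x)-f(x)$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $m\to\infty$, uniformly in $f$, $n$ and the error laws.

## 3 A pairwise form of the selection error

For each $x\in\mathcal X_m$, let

$$\Delta(x):=\max_{y\in\mathcal X_m}\min_k\big(f_k(x)-f_k(y)\big)\ge0,$$

and fix a maximizer $w(x)$, the *witness* of $x$. Witnesses are not random.

**Lemma 1.** *For every nonempty $\mathcal S\subseteq\mathcal X_m$,*
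$$G^{\rm FE}=\max_{x\in\mathcal X_m}\min_{y\in\mathcal S}\max_k\big(f_k(y)-f_k(x)\big),\qquad G^{\rm FI}=\max_{x\in\mathcal S}\Delta(x).$$

*Proof.* Both target sets in the definitions are closed and equal to their own upper images. The distance from $u$ to such a set $\mathcal C$ is $\min\{t\ge0:u+t1_d\in\mathcal C\}$, which is nonincreasing in $u$. Hence both suprema over $\mathcal P_m^\uparrow=f(\mathcal X_m)^\uparrow$ are attained on $f(\mathcal X_m)$. The first formula follows. For the second, note that $u\in\operatorname{cl}(f(\mathcal S)^{\downarrow c})$ if and only if each $x\in\mathcal S$ has some $k$ with $u_k\ge f_k(x)$. □

The first formula is the additive epsilon indicator [Zitzler et al., 2003]. Lemma 1 also shows an asymmetry. Avoiding false inclusion requires only the $m$ comparisons between points and their witnesses. A false exclusion can come from any of about $m^2$ comparisons.

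## 4 Assumptions for analysis

**Assumption 1.** *All replications are independent, and those at the same point are identically distributed. Each coordinate $Z_k$ of each error satisfies $\mathrm E\,e^{\lambda Z_k}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.*

Assumption 1 allows any dependence across objectives, but it excludes common random numbers. Section 7 uses a stronger condition.

**Assumption 2.** *In addition, the coordinates of each error are independent normal variables with variances in $(0,\sigma^2]$.*

Given $n$ and a parameter $M>1$, we say that we work in *$M$-units* when the objectives are measured in multiples of $\sigma\sqrt{2\ln M/n}$. In these units, Chernoff's bound gives, for $x\ne y$, $\beta_1^2+\beta_2^2=1$ and $u\ge0$,

$$\mathrm P\{\beta_1e_k(x)+\beta_2e_k(y)\ge u\}\le M^{-u^2},\qquad \mathrm P\{e_k(x)-e_k(y)\ge u\}\le M^{-u^2/2}.\tag{2}$$

## 5 Upper bounds on the selection error

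In this section Assumption 1 holds, $d$ and $\epsilon\in(0,1/10]$ are fixed, and we work in $M$-units with $M=m^{1+\epsilon}$. By (2), w.h.p.,

$$|e_k(x)|\le1\quad\text{and}\quad e_k(w(x))-e_k(x)\le\sqrt2\qquad\text{for all }x,k.\tag{3}$$

### 5.1 The natural rule

**Proposition 1.** *W.h.p., the natural rule has $H\le1+\epsilon$ if $d=1$, $H\le\sqrt2+\epsilon$ if $d=2$, and $H\le2$ for every $d$.*

*Proof.* Assume (3). If $\Delta(x)>\sqrt2$, then $\bar F(w(x))$ strictly dominates $\bar F(x)$, so $G^{\rm FI}\le\sqrt2$. Every $x$ has a returned $y$ with $\bar F(y)\leqq\bar F(x)$, so $G^{\rm FE}\le2$.

For $d=1$, let $x^*$ minimize $f$. W.h.p. $e(x^*)\le\epsilon$, and then every returned $x$ has $f(x)-f(x^*)\le e(x^*)-e(x)\le1+\epsilon$.

For $d=2$, assign $x$ to the box $\lfloor f(x)/\epsilon\rfloor\in\mathbb Z^2$, and choose one representative from each nondominated occupied box. Every $x$ has a representative $x'$ with $f(x')\leqq f(x)+\epsilon1_d$. Two nondominated boxes differ in *both* indices. Hence at most $2m(1/\epsilon+2)$ triples $(x',y,k)$, with $x'$ a representative, satisfy $f_k(y)-f_k(x')\in[\sqrt2,2]$. By (2), w.h.p. all of them have $e_k(x')-e_k(y)<\sqrt2$.

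Now take a representative $x'$ and a returned $y$ with $\bar F(y)\leqq\bar F(x')$. Then $f_k(y)-f_k(x')\le e_k(x')-e_k(y)\le2$ for each $k$. A difference of at least $\sqrt2$ would contradict the previous paragraph. Thus $G^{\rm FE}\le\sqrt2+\epsilon$. □

### 5.2 A better one-stage rule

For $s\in[0,1/2]$ and $1\le N\le M$, define

$$h(s):=\sqrt s+\sqrt{1-s},\qquad \rho:=\tfrac12\max_{s}\big\{h(s)+\sqrt{4-2s}\big\}\approx1.6196,$$
$$\theta(s):=\rho-h(s),\qquad\theta_0:=\rho-\sqrt2,\qquad s(N):=\min\{1/2,\,1-\log_MN\}.$$

Thus $\kappa^*=2\rho^2$.

To see where $\rho$ comes from, suppose each point has $M^{1-s}$ potential dominators. There are then about $M^{2-s}$ comparisons, whose errors can reach $\sqrt{4-2s}$. However, the points can share about $M^s$ witnesses, so comparisons with witnesses err by at most $h(s)$. The margin $\theta(s)$ balances these two errors at the worst $s$.

**Lemma 2.** *Let $s\in[0,1/2]$.*

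1. *We have $0<\theta_0\le\theta(s)\le\rho-1$ and $\sqrt{4-2s}-\theta(s)\le\rho$. Also $\theta_0\le2-\rho$ and $(2\rho-2)^2\ge3/2$.*
2. *Suppose $\sqrt s\,u-\sqrt{1-s}\,u'\le1$, and either $u\le\sqrt s$ or $s=1/2$. Then $u-u'\le h(s)$.*
3. *Suppose $|e_k(x)|\le1$ for all $x,k$. Consider a relation "$y$ beats $x$" that implies both $\bar F(y)+\theta_01_d\leqq\bar F(x)$ and $f(y)\leqq f(x)+\rho1_d$. Then the set of unbeaten points is nonempty and has $G^{\rm FE}\le\rho$.*

*Proof.* For Part 1, use the definition of $\rho$, the bounds $1\le h\le\sqrt2$, and

$$3.23<3(1+\sqrt2)/\sqrt5\le2\rho\le2+\sqrt2,\tag{4}$$

where the lower bound comes from $s=1/5$.

For Part 2, write
$$u-u'=\frac{\sqrt s\,u-\sqrt{1-s}\,u'}{\sqrt{1-s}}+\Big(1-\frac{\sqrt s}{\sqrt{1-s}}\Big)u.$$
The last coefficient is nonnegative and vanishes at $s=1/2$. The right side is therefore at most $(1-s)/\sqrt{1-s}+\sqrt s$.

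For Part 3, start at $x$ and repeatedly move to a point that beats the current one. The sample means decrease, so the path ends at an unbeaten $z$. If it has at most one step, then $f(z)\leqq f(x)+\rho1_d$. Otherwise, $f(z)\leqq f(x)+(2-2\theta_0)1_d$. Since $9>4\sqrt5$, (4) gives $3\rho\ge2+2\sqrt2$, that is, $2-2\theta_0\le\rho$. □

To count potential dominators, we use $\lceil\epsilon n\rceil$ additional replications per point, called the *pilot*, with means $\tilde F$. They can be obtained in the same batch as the others.

**Lemma 3.** *From the pilot, one can construct blocks $(A_r,B_r)$ of nonempty subsets of $\mathcal X_m$, each block having a set of "near" objectives, such that Part 1 always holds and Parts 2–4 hold w.h.p.*

1. *Both $\sum_r|A_r|$ and $\sum_r|B_r|$ are at most $Qm$, where $Q=(4+\log_2m)^d$.*
2. *If $f(y)\leqq f(x)+3\cdot1_d$, then $(x,y)\in A_r\times B_r$ for some $r$.*
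3. *If $k$ is not near for block $r$, then $f_k(y)\le f_k(x)-3$ on $A_r\times B_r$.*
4. *Each $B_r$ splits into at most $K=K(\epsilon,d)$ classes, within which every near objective differs by less than $\epsilon$.*

*Proof.* By Chernoff's bound, w.h.p. all pilot errors are at most $\epsilon^{-1/2}$ in absolute value. Let $D=2\epsilon^{-1/2}+3$ and $c_k(x)=\lfloor\tilde F_k(x)/D\rfloor$. For each objective $k$, we cover all $(x,y)$ with $c_k(y)\le c_k(x)+1$ by products $A\times B$ of two kinds.

- *Near products:* $A=\{x:|c_k(x)-j|\le1\}$ and $B=\{y:c_k(y)=j\}$, for integers $j$.
- *Far products:* sort the points by $c_k$. For each $x$, the set $\{y:c_k(y)\le c_k(x)-2\}$ is an initial segment. The binary expansion of its length splits it into at most $1+\log_2m$ dyadic intervals. For each dyadic interval $B$, let $A$ consist of the points $x$ that use it.

Each point lies in at most $4+\log_2m$ of the sets $A$, and likewise for the sets $B$. Form the blocks by choosing one product per objective and intersecting, and discard empty blocks. The near objectives of a block are those for which a near product was chosen. This gives Part 1.

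Parts 2 and 3 follow from the choice of $D$. A near objective varies by less than $2D$ on $B_r$, so Part 4 holds with $K=\lceil2D/\epsilon\rceil^d$. □

The blocks and classes are independent of the errors $e$. In what follows, we condition on a pilot for which Lemma 3 holds.

> **Algorithm 1: Block margins.** Let $s_r=s(|B_r|)$. Say that $y$ *beats* $x$ if, for some $r$, we have $(x,y)\in A_r\times B_r$ and $\bar F(y)+\theta(s_r)1_d\leqq\bar F(x)$. Return the unbeaten points.

**Proposition 2.** *W.h.p., Algorithm 1 has $H\le\rho+\epsilon$.*

*Proof.* Choose one representative from each class of each $B_r$. W.h.p., the following hold for all $r$ and $k$:

(a) $e_k(x)-e_k(y)\le\sqrt{4-2s_r}$ for all $(x,y)\in A_r\times B_r$;

(b) $e_k(y)\le\sqrt{s_r}$ for all representatives $y$ of $B_r$, if $s_r<1/2$;

(c) $\sqrt{s_r}\,e_k(y)-\sqrt{1-s_r}\,e_k(x)\le1$ for all representatives $y$ of $B_r$ and all $x\in A_r\setminus\{y\}$.

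Indeed, $|B_r|\le M^{1-s_r}$, with equality if $s_r<1/2$. By (2), the three failure probabilities are at most $d\sum_r|A_r|/M$, $dK\sum_r|B_r|/M$ and $dK\sum_r|A_r|/M$. Each is at most $dKQm^{-\epsilon}\to0$. Assume (a)–(c) and (3).

If $y$ beats $x$ in block $r$, then (a) and Lemma 2 Part 1 give $f_k(y)-f_k(x)\le\sqrt{4-2s_r}-\theta(s_r)\le\rho$ for all $k$. By Lemma 2 Part 3, $G^{\rm FE}\le\rho$.

Now suppose $\Delta(x)>\rho+\epsilon$. Then $(x,w(x))$ lies in some block $r$. Let $y$ represent the class of $w(x)$. Lemma 3 Parts 3 and 4 give $f(y)+\rho1_d\leqq f(x)$. By (b), (c) and Lemma 2 Part 2, $e_k(y)-e_k(x)\le h(s_r)$ for all $k$. Hence $y$ beats $x$, and $G^{\rm FI}\le\rho+\epsilon$. □

### 5.3 A sequential algorithm

A sequential algorithm can afford to measure a few points of each large block precisely. Call block $r$ *large* if $|B_r|>m^{\epsilon/2}$, and *small* otherwise.

> **Algorithm 2: Audits.** Obtain the pilot and $\bar F$, and set $W=\bar F$. To *audit* $y$, obtain $\lceil n/\epsilon^2\rceil$ fresh replications, with mean $F'(y)$, and set $W(y)=F'(y)-3\epsilon1_d$.
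>
> Call an unaudited $y\in B_r$ *open in $r$* if no audited $z\in B_r$ has $W_k(z)<W_k(y)$ for all near $k$. While some point is open in a large block, audit one such point. Perform at most $\epsilon^3m$ audits.
>
> Return the points that are nondominated under $W$.

**Proposition 3.** *Algorithm 2 uses at most $m(n+\lceil\epsilon n\rceil+2\epsilon n)$ replications, and w.h.p. it has $H\le\sqrt2$.*

*Proof.* The limit on audits gives the budget. Imagine $F'$ generated in advance for all points. W.h.p., all its errors are at most $\epsilon$ in absolute value. Then audited points satisfy $f_k-4\epsilon\le W_k\le f_k-2\epsilon$.

First we show that the limit on audits is not reached. The expected number of points with $\|e(y)\|_\infty>\epsilon$ is at most $2dmM^{-\epsilon^2}=o(m)$. Any other unaudited $y$ has $W_k(y)\ge f_k(y)-\epsilon$, so it is not open in $r$ once a member of its class in $B_r$ has been audited. Each large block therefore causes at most $K$ audits of such points. There are at most $Qm^{1-\epsilon/2}$ large blocks. By Markov's inequality, w.h.p. the loop ends with no point open in a large block.

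Small blocks contain at most $Qm^{1+\epsilon/2}$ pairs. By (2), w.h.p. $e_k(x)-e_k(y)\le\sqrt2$ for all these pairs and all $k$. Assume this and (3), and put $e'=W-f$. Then $|e'_k|\le1$ everywhere. If $x$ or $y$ is audited, then $|e'_k(x)-e'_k(y)|\le1+4\epsilon<\sqrt2$. In particular, (3) holds for $e'$, and $G^{\rm FI}\le\sqrt2$ as in Proposition 1.

Fix $x$, and let $\psi(y)=\max_k(W_k(y)-W_k(x))$. Since $\psi$ is monotone in $W(y)$, some returned $y$ minimizes it, and $\psi(y)\le0$. For all $k$,

$$f_k(y)-f_k(x)\le\psi(y)+e'_k(x)-e'_k(y).$$

The right side is at most $2$, so $(x,y)$ lies in some block $r$. It is at most $\sqrt2$ if $\psi(y)\le-1$, if $y$ is audited, or if $x$ is audited. The same holds if both are unaudited and block $r$ is small.

In the remaining case, $y$ is unaudited, block $r$ is large, and $\psi(y)>-1$. As $y$ is not open in $r$, some $z\in B_r$ has $W_k(z)<W_k(y)$ for all near $k$. For the other $k$, Lemma 3 Part 3 gives $W_k(z)-W_k(x)\le-1<\psi(y)$. Thus $\psi(z)<\psi(y)$, a contradiction. Hence $G^{\rm FE}\le\sqrt2$. □

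## 6 Lower bounds and the exact budgets

In the next three propositions, all error coordinates are independent $N(0,\sigma^2)$ variables, $\epsilon\in(0,1)$ is fixed, and $m\to\infty$. An algorithm *fails* if $H>\tau$.

**Proposition 4.** *If $d=1$ and $n\le2(1-\epsilon)\sigma^2\tau^{-2}\ln m$, then the worst-case failure probability of any one-stage algorithm tends to one.*

*Proof.* Define $\tau'>\tau$ by $n\tau'^2=(2-\epsilon)\sigma^2\ln m$. Let $f=-\tau'$ at a uniformly random point $y$, and $f=0$ elsewhere. Success requires $\mathcal S=\{y\}$. Given $y$, the log-likelihood ratio against $f\equiv0$ is normal with mean $(1-\epsilon/2)\ln m$ and twice that variance. It exceeds $(1-\epsilon/4)\ln m$ with probability $o(1)$. The success probability is thus at most
$$m^{-1}\sum_ym^{1-\epsilon/4}\,\mathrm P_{f\equiv0}\{\mathcal S=\{y\}\}+o(1)\to0.\qquad\square$$

**Proposition 5.** *If $d\ge2$, then the worst-case failure probability of any sequential algorithm with budget $b\le4(1-\epsilon)\sigma^2\tau^{-2}m\ln m$ tends to one.*

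*Proof.* Scale so that $\sigma=1$. Let $\gamma=1-\epsilon/4$, $\delta=\tau/(2\sqrt\gamma)$, $J=\lfloor m/2\rfloor$ and $T=2\gamma\delta^{-2}\ln m$. Then $2\delta>\tau$, and $b\le\gamma JT$ for large $m$.

Let $\omega_1,\dots,\omega_J$ be independent. Each equals $1$ or $-1$ with probability $1/\ln m$ apiece, and $0$ otherwise. Give pair $j$ the first two objective values

$$x_j:\ (4j\delta+\omega_j\delta,\ -4j\delta+2\delta),\qquad y_j:\ (4j\delta-\omega_j\delta,\ -4j\delta).$$

Further objectives copy the second. If $m$ is odd, add $y_{J+1}$ with $\omega_{J+1}=0$.

If $\omega_j=1$, then $\Delta(x_j)\ge2\delta$, so including $x_j$ is a failure. If $\omega_j=-1$, every other point exceeds $x_j$ by at least $2\delta$ on some objective, so excluding $x_j$ is a failure.

After a known shift and sign change, a replication at either point of pair $j$ gives one $N(\omega_j\delta,1)$ variable and no other information. Generate these variables in advance, with partial sums $V_j(t)$, and let $T_j$ be the number used. At least $(1-\gamma)J$ pairs have $T_j\le T$. By Kolmogorov's inequality, for each $j$,

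$$\mathrm P\Big\{\omega_j=0,\ \delta\max_{t\le T}|V_j(t)|\le(\ln m)^{2/3}\Big\}\to1 .$$

By Markov's inequality, with probability tending to one, at least $(1-\gamma)J/2$ pairs therefore have both $T_j\le T$ and $\delta|V_j(T_j)|\le(\ln m)^{2/3}$.

The likelihood factors over pairs, so the $\omega_j$ are independent given the data. The likelihood ratios of $\omega_j=\pm1$ against $\omega_j=0$ are $\exp(\pm\delta V_j(T_j)-\delta^2T_j/2)$. For each pair just counted, both signs thus have posterior probability at least $m^{-\gamma-o(1)}$. Whatever is returned, the posterior success probability is then at most $(1-m^{-\gamma-o(1)})^{(1-\gamma)J/2}\to0$. □

A third objective allows many mutually incomparable points to share many potential dominators. Take groups $A_j,B_j$ of $N$ points each, for $j=1,\dots,J=\lfloor m/(2N)\rfloor$. Set objectives 2 and 3 to

$$3\big(j(N+1)+i,\ -j(N+1)-i\big)\ \text{ at the $i$th point of }A_j,\qquad 3\big(j(N+1),\ -(j+1)(N+1)\big)\ \text{ on }B_j.\tag{5}$$

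Further objectives copy the second. Leftover points form $B_{J+1}$ and have $f_1=0$. For $x\in A_j$, this construction has two properties:

- every point of $B_j$ is at least $3$ below $x$ on objectives $2,\dots,d$;
- every point outside $B_j\cup\{x\}$ is at least $3$ above $x$ on objective 2 or 3.

**Proposition 6.** *Let $d\ge3$.*

1. *If $d$ is fixed and $n\le8(1-\epsilon)\sigma^2\tau^{-2}\ln m$, then the worst-case failure probability of the natural rule tends to one.*
2. *If $n\le\kappa^*(1-\epsilon)\sigma^2\tau^{-2}\ln m$, then the worst-case failure probability of any one-stage algorithm tends to one, even if $d$ varies with $m$.*

*Proof.* For Part 1, use $m$-units, in which $\tau\le2\sqrt{1-\epsilon}$. Take $N=\lfloor m/2\rfloor$ in (5). Put $f_1=0$ on $A_1$ and $f_1=2\sqrt{1-\epsilon/2}$ on $B_1$. By the standard asymptotics of normal maxima, $\max_{A_1}e_1$, $\max_{B_1}(-e_1)$ and $\max_{x,k}|e_k(x)|$ all tend to $1$ in probability. With probability tending to one, some $y\in B_1$ thus dominates some $x\in A_1$ in sample means. Excluding $x$ gives $G^{\rm FE}\ge2\sqrt{1-\epsilon/2}>\tau$.

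For Part 2, use $M$-units with $M=m^{1-\epsilon/2}$. Then $\tau<\rho$, and each $e_k(x)$ has density $\sqrt{\ln M/\pi}\,M^{-u^2}$. Let $s$ attain the maximum defining $\rho$. Put $v=\sqrt{1-s/2}$ and $\theta=\theta(s)=2v-\rho$, and take $N=\lceil M^{1-s}\rceil$ in (5). Draw $f_1$ independently in each group, as follows.

- All points of $B_j$ have $f_1=v$. With probability $1/2$, one uniformly chosen point of $B_j$ is then *planted*, and its value is lowered to $-\sqrt s$.
- Independently, each point of $A_j$ is *high* or *low* with equal probability. High points have $f_1=\rho-\sqrt s=\theta+\sqrt{1-s}$. Low points have $f_1=v-\rho=\theta-v$.

Including a high point when its group has a planted point gives $G^{\rm FI}\ge\rho$. Excluding a low point when its group has none gives $G^{\rm FE}\ge\rho$. Call either event a *mistake* in that group.

Let $\pi_j$ be the posterior probability of a mistake in group $j$, minimized over the choice of $\mathcal S\cap A_j$. The groups are independent given the data, and $\pi_j$ depends only on the means $\bar F_1$ in group $j$. Hence the success probability is at most $\mathrm E\prod_j(1-\pi_j)=(1-\mathrm E\pi_1)^J$.

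To bound $\mathrm E\pi_1$, consider the windows $I_A=[\theta,\theta+1/\ln M]$ and $I_B=[0,1/\ln M]$. For $x\in A_1$ and $y\in B_1$, let $\Omega_{xy}$ be the event that $x$ is the only point of $A_1$ with $\bar F_1\in I_A$, and $y$ is the only point of $B_1$ with $\bar F_1\in I_B$. These $N^2$ events are disjoint. Compare two explanations of $\Omega_{xy}$, where all entries below hold up to constant factors:

| explanation | prior probability | density of $(\bar F_1(x),\bar F_1(y))$ on $I_A\times I_B$ |
|---|---|---|
| $y$ is planted and $x$ is high | $1/N$ | $M^{-(1-s)-s}\ln M$ |
| none is planted and $x$ is low | $1$ | $M^{-2v^2}\ln M$ |

In both rows, the product is of order $M^{s-2}\ln M$.

Under both explanations, the other $2N-2$ means have the same law and are independent of these two. Each of them falls in its window with probability $O(M^{-(1-s)}/\sqrt{\ln M})=o(1/N)$, because $v^2\ge1-s$. So they all avoid their windows with probability $1-o(1)$.

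Either decision about $x$ is a mistake under one of the two explanations. Integrating over $I_A\times I_B$ and summing over $(x,y)$ gives, for a constant $c>0$,

$$\mathrm E\pi_1\ge cN^2\,\frac{M^{s-2}\ln M}{(\ln M)^2}\ge\frac{cM^{-s}}{\ln M}.$$

Thus $J\,\mathrm E\pi_1$ is at least of order $m/(M\ln M)\to\infty$, and the success probability tends to zero. □

We now combine the bounds.

**Theorem 1.** *Fix $d\ge1$ and $\alpha\in(0,1)$, and let Assumption 1 hold. Let $m\to\infty$, with $\tau\in(0,\sigma]$ allowed to depend on $m$. Then*
$$\frac{(b^{\rm nat},\,b^{\rm one},\,b^{\rm seq})}{\sigma^2\tau^{-2}\,m\ln m}\longrightarrow\begin{cases}(2,\,2,\,0)&\text{if }d=1,\\(4,\,4,\,4)&\text{if }d=2,\\(8,\,\kappa^*,\,4)&\text{if }d\ge3.\end{cases}$$
*The limits are the same if the errors are known to be independent $N(0,\sigma^2)$ in every coordinate.*

*Proof.* The lower bounds follow from Propositions 4–6 and $b^{\rm seq}\le b^{\rm one}\le b^{\rm nat}$.

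For the upper bounds, suppose an algorithm of Section 5 has $H\le c+\epsilon$ w.h.p. in $M$-units. Choose $n=\lceil2(c+\epsilon)^2\sigma^2\tau^{-2}\ln M\rceil$, which tends to infinity. Then $H\le\tau$ w.h.p. in the original units, and the budget is $(1+O(\epsilon)+o(1))mn$. Letting $\epsilon\to0$ gives the constant $2c^2$. Propositions 1–3 supply the required values $c=1,\sqrt2,2$ and $\rho$.

It remains to treat $b^{\rm seq}$ for $d=1$, which is known [Even-Dar et al., 2006]. For completeness, split the points into $\lceil m/g\rceil$ groups of size at most $g=\lceil\ln m\rceil$, and select the best sample mean in each. With $O(\sigma^2\tau^{-2}\ln g)$ replications per point, the winner of the group containing a minimizer is within $\tau/2$ of it with probability at least $1-\alpha/2$. Apply the natural rule afresh to the winners, with tolerance $\tau/2$ and error probability $\alpha/2$. The total budget is $O(\sigma^2\tau^{-2}m\ln\ln m)$. □

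## 7 A finite-time bound for many objectives

Algorithm 1 is impractical because of the factor $KQ$ in its analysis. Under Assumption 2, the count of competing comparisons can be read directly from the sample means.

Let $2\le d\le m$, and work in $M$-units with $M=md(7+\ln m)/\alpha$. Write $y\prec_kx$ if

$$\bar F_j(y)+2-\rho\le\bar F_j(x)\quad\text{for all }j\ne k.$$

This relation is transitive and irreflexive. For $y\prec_kx$, the best rival of $y$ at $x$ has value

$$\beta_k(x,y):=\min\{\bar F_k(z):z\prec_kx,\ z\ne y\},\qquad\min\emptyset=\infty.$$

> **Algorithm 3: Rank margins.** For each $y$ and $k$, list the points $x$ with $y\prec_kx$ in decreasing order of $\beta_k(x,y)$. Break ties by increasing $\sum_{j\ne k}\bar F_j(x)$. Let $R_k(x,y)$ be the position of $x$ in this list.
>
> Say that $y$ *beats* $x$ if, for some $k$, we have $y\prec_kx$ and $\bar F_k(y)+\theta\big(s(R_k(x,y))\big)\le\bar F_k(x)$. Return the unbeaten points.

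The rule needs no pilot and takes $O(dm^2\log m)$ operations.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $2\le d\le m$, $n\ge1$ and $\alpha\in(0,1)$. For every $f$, Algorithm 3 satisfies, in the original units,*
$$\mathrm P\bigg\{H>\sigma\sqrt{\frac{\kappa^*}{n}\ln\frac{md(7+\ln m)}{\alpha}}\bigg\}\le\alpha.$$

*Proof.* In $M$-units, we must show that $H\le\rho$ with probability at least $1-\alpha$.

First, $R_k(x,y)$ depends on neither $\bar F_k(x)$ nor $\bar F_k(y)$. The list of $y$ does not use $\bar F_k(y)$. The value $\bar F_k(x)$ enters $\beta_k(x',y)$ only if $x\prec_kx'$. In that case transitivity gives $\beta_k(x',y)\le\beta_k(x,y)$, and the tie-breaking rule puts $x'$ after $x$ whatever $\bar F_k(x)$ is.

Next, let
$$N_k(y):=|\{x:y\prec_kx,\ \beta_k(x,y)>f_k(y)\}|,$$
which is independent of $e_k(y)$. If $e_k(y)\le0$, then $y$ is the unique minimizer of $\bar F_k$ on $\{z:z\prec_kx\}$ for every counted $x$. Therefore $\sum_yN_k(y)\mathbb I\{e_k(y)\le0\}\le m$. Taking expectations gives $\sum_y\mathrm EN_k(y)\le2m$.

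We use five events, each required for all $x$, $y$ and $k$.

(a) $|e_k(x)|\le1$. This fails with probability at most $2md/M$.

(b) If $y\prec_kx$, then $e_k(x)-e_k(y)\le\sqrt{4-2s(R_k(x,y))}$. Given all the other means, one such inequality fails with probability at most $1/(MR_k(x,y))$, by (2). Summing over the positions in each list gives at most $md(1+\ln m)/M$.

(c) If $N_k(y)\ge1$, then $e_k(y)\le\sqrt{1-\log_MN_k(y)}$. By independence, this fails with probability at most $\sum_{k,y}\mathrm EN_k(y)/M\le2md/M$.

(d) If $w(x)\ne x$, then $e_k(x)^2+e_k(w(x))^2\le1$. The chi-square tail with two degrees of freedom bounds the failure probability by $md/M$.

(e) At most one objective $j$ has $e_j(w(x))-e_j(x)>2\rho-2$. By independence across objectives and Lemma 2 Part 1, this fails with probability at most $m\binom d2M^{-3/2}\le md/M$, since $M\ge d^2$.

These bounds sum to $\alpha$. Assume (a)–(e).

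Suppose $y$ beats $x$ through objective $k$. By (b), $f_k(y)-f_k(x)\le\rho$. For $j\ne k$, (a) gives $f_j(y)-f_j(x)\le2-(2-\rho)=\rho$. All the margins are at least $\theta_0$, so Lemma 2 Part 3 gives $G^{\rm FE}\le\rho$.

Now suppose $\Delta(x)>\rho$, and let $y=w(x)$. By (e), $y\prec_kx$ for some $k$. There are two cases.

If $\beta_k(x,y)\le f_k(y)$, the rival $z$ attaining it has $\bar F_k(x)-\bar F_k(z)\ge\rho-1$, by (a). Every margin $\theta(s)$ is at most $\rho-1$, so $z$ beats $x$.

Otherwise, $x$ and all earlier points in the list are counted by $N_k(y)$, so $R_k(x,y)\le N_k(y)$. Put $s=s(R_k(x,y))$. If $s<1/2$, then (c) gives $e_k(y)\le\sqrt s$. By (d), the Cauchy–Schwarz inequality and Lemma 2 Part 2, $e_k(y)-e_k(x)\le h(s)$. Hence $y$ beats $x$.

In both cases $x$ is excluded, so $G^{\rm FI}\le\rho$. □

Together with Proposition 6 Part 2, Theorem 2 shows that under Assumption 2 the best one-stage constant remains $\kappa^*$ whenever $d\ge3$ and $\ln d=o(\ln m)$.

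For $\alpha\le1/2$, the coefficient of $\sigma^2\tau^{-2}$ in the sample size from Theorem 2 is always smaller than in (1). Indeed, $(7+\ln m)/2\le\sqrt{2md/\alpha}$ and $\kappa^*<16/3$. For $m=1728$, $d=3$ and $\alpha=0.05$, the two coefficients are about $75$ and $98$.

The upper bounds also apply to the full optimality gap. If $f$ is $\ell$-Lipschitz under the infinity norm on the objectives and $\mathcal X_m$ has dispersion $t$, the triangle inequality bounds that gap by $\ell t+H$, as in Ondes and Hunter [2025, Theorem 1 and Lemma 3].

## 8 Concluding remarks

Under independent sampling, the simple algorithm is asymptotically minimax for the selection error with exactly two objectives. With three or more, its worst-case budget is twice the optimum. About two thirds of the excess comes from the rule that chooses the returned set, and removing the rest requires abandoning equal allocation in one stage.

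Three questions remain open here. First, our lower bounds let the objective values vary freely across points. With a fixed Lipschitz constant and a fine grid, neighboring points carry information about each other, and we do not determine the constants for the full optimality gap in that setting. Second, we do not treat common random numbers. Third, we do not know the best one-stage constant when $d$ grows like a power of $m$.
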